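# Query Sizes and the Exact Query-Level Generalization Rate of Ranking SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case gap between the expected and empirical query-level hinge risks of Ranking SVM, for every distribution of the number of document pairs per query. We assume $r$ i.i.d. queries, a kernel bounded by $\kappa^2$, regularization $\lambda\le\kappa^2/4$, and a confidence parameter with $3\le\ln(1/\delta)\le r/16$. The upper and lower bounds match up to absolute constants, both in the gap and in the failure probability. The rate is governed by the Lorenz curve of the query sizes and the distribution of their sum. At a fixed small failure probability, the worst-case gaps of Ranking SVM and IRSVM differ by a factor of at most $O(r^{1/6})$. For suitable $\lambda$ and size distributions depending on $r$, either one exceeds the other by this factor. Query-level stability therefore does not determine which of the two algorithms has the smaller gap.

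## 1. Introduction

In information retrieval (IR), a ranking model is evaluated by an average over queries, and queries contain very different numbers of document pairs. Ranking SVM gives all pairs the same weight, while IRSVM gives all queries the same weight.

Lan et al. (2008) compared the two algorithms through query-level stability. Put $B=2\kappa/\sqrt\lambda$. Their stability coefficient for IRSVM is $B^2/r$. For Ranking SVM it is multiplied by the ratio of the largest query size to the average size, which leads to a much weaker generalization bound. A comparison of upper bounds, however, does not show whether the algorithms really differ, by how much, or why.

In this paper, we fix an arbitrary distribution of query sizes and find the largest generalization gap that it permits. The gap has two main sources. Queries with large weight can be memorized. Queries with small weight can be sacrificed: the algorithm accepts a loss of order $B$ on them, so the random number of such queries makes the empirical risk fluctuate. The stability coefficient sees only the first source. We show that unequal sizes never make the first source exceed the IRSVM rate, and may reduce it. Any disadvantage of Ranking SVM in the worst-case gap comes from the second source.

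Under the assumptions in the abstract, the contributions are as follows.

1. Matching upper and lower bounds on the hinge-loss gap are proved for every size distribution, with no moment condition (Theorems 1 and 2).
2. The exact worst-case rate under a bound on the coefficient of variation of the sizes is derived (Theorem 3). This is the sharp form of Theorem 2 of Lan et al.
3. At fixed confidence, every rate is shown to lie between orders $Br^{-2/3}$ and $Br^{-1/2}$ (Theorem 4). Two examples put the algorithms at opposite ends of this range, in both orders (Section 6.1).
4. When the hinge loss is clipped at one for evaluation, both algorithms are shown to have gap $O(B^2/r+\sqrt{\ln(1/\delta)/r})$ for every size distribution (Theorem 5).

## 2. Previous Work

### 2.1. Learning to Rank

Ranking SVM is due to Herbrich et al. (1999) and Joachims (2002), and IRSVM to Cao et al. (2006). We use the probabilistic model of Lan et al. (2008). Later query-level analyses include the two-layer bounds of Chen et al. (2010) and the bounds of Tewari and Chaudhuri (2015), which are independent of list length.

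Write $p=\ln(1/\delta)$. The usual Rademacher argument gives a gap of $O(B\sqrt{p/r})$ for both algorithms and all sizes. For classification SVMs, Grønlund et al. (2020) give nearly tight margin bounds, and Hanneke and Kontorovich (2026) give a sharp realizable bound. These results do not describe the effect of query sizes.

### 2.2. Stability Theory

The bound of Bousquet and Elisseeff (2002) was improved by Feldman and Vondrák (2019) and Bousquet et al. (2020). Nguyen-Cung and Nguyen (2026a; 2026b) obtained $O(\tau p+M\sqrt{p/r})$ for a $\tau$-uniformly stable algorithm with losses in $[0,M]$. This is optimal over all such algorithms (Dewasurendra, 2026; Nguyen-Cung & Nguyen, 2026b).

The variance-dependent version of that bound gives $O(B^2p/r+\sqrt{Bp/r})$ for IRSVM. Together with the Rademacher bound, it already implies our IRSVM upper bound at fixed confidence. We remove its factor $p$ from the stability term. Our main subject is Ranking SVM, for which the influence of a query is random and has no useful deterministic bound when sizes are unbounded.

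### 2.3. Tools

Localizing a regularized minimizer by strong convexity is an idea of Sridharan et al. (2008). They use one center, whereas we use $e^{O(p)}$ centers to obtain a radius independent of $p$. Ghost samples and the use of orthogonal features to force memorization are standard. The quantity $\rho$ below is an interpolation functional of the kind used by Montgomery-Smith (1990). Treating the largest summands separately follows Hitczenko and Montgomery-Smith (2001).

Besides the inequalities of Chernoff, Hoeffding and Bernstein, we use four published facts. Here $\varepsilon$ is uniform on $\{-1,1\}^k$.

- **Convex distance** (Talagrand, 1995). For nonempty $\Omega\subseteq\{-1,1\}^k$ and Euclidean distance, $\Pr(\Omega)\Pr(\operatorname{dist}(\varepsilon,\operatorname{conv}\Omega)\ge u)\le e^{-u^2/16}$.
- **Contraction** (Ledoux & Talagrand, 1991). If each $\varphi_i$ is 1-Lipschitz with $\varphi_i(0)=0$, and $T\subset\mathbb R^k$ is bounded, then $E\sup_{t\in T}|\sum_i\varepsilon_i\varphi_i(t_i)|\le2E\sup_{t\in T}|\sum_i\varepsilon_it_i|$.
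- **Positive correlation** (Harris, 1960). Two increasing events of independent real random variables are nonnegatively correlated, as are two decreasing events.
- **Reverse Chernoff bound** (Klein & Young, 2015). If $X\sim\mathrm{Bin}(r,v)$, $0<v,\eta\le1/2$ and $\eta^2rv\ge3$, then $\Pr(X\le(1-\eta)rv)\ge e^{-9\eta^2rv}$.

## 3. Probabilistic Formulation for Ranking

Let $K$ be a kernel with $K(\xi,\xi)\le\kappa^2$ and a separable reproducing kernel Hilbert space. Encode a document pair $(\xi,\xi')$ with label $y\in\{-1,1\}$, and a ranking function $f$, by
$$x=\frac{y\,(K(\xi,\cdot)-K(\xi',\cdot))}{2\kappa},\qquad w=2\kappa f.$$
Then $\|x\|\le1$, the margin of the pair is $\langle w,x\rangle$, and $\lambda\|f\|_K^2=\|w\|^2/B^2$. With the linear kernel, every $x$ in the Euclidean unit ball arises from $\xi=\kappa x$, $\xi'=-\kappa x$, $y=1$.

A query is a finite nonempty list $z=(x_1,\dots,x_n)$, and $n=n(z)$ is its *size*. Its query-level loss is
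$$L(w;z)=\frac1n\sum_{j=1}^n(1-\langle w,x_j\rangle)_+.$$
For i.i.d. queries $z_1,\dots,z_r$, the expected and empirical query-level risks are
$$R(w)=E\,L(w;z),\qquad \widehat R(w)=\frac1r\sum_{i=1}^rL(w;z_i).$$
When the pairs of a query are conditionally i.i.d., these are the risks of Lan et al. Our upper bounds allow any dependence within a query. Our lower bounds use queries whose pairs are all equal, which belong to their model. The size of a query may be correlated with its content.

We write $L_M,R_M,\widehat R_M$ when the loss of each pair is clipped at $M$. Training always uses the unclipped loss:
$$\hat w=\arg\min_w\ \sum_{i=1}^ra_iL(w;z_i)+\frac N{B^2}\|w\|^2,\qquad N=\sum_{i=1}^ra_i. \tag{1}$$
The *weight* $a_i=a(z_i)$ is $n(z_i)$ for Ranking SVM and $1$ for IRSVM. Comparison with $w=0$ gives
$$\|\hat w\|\le B,\qquad \sum_ia_iL(\hat w;z_i)\le N. \tag{2}$$

**Standing assumptions.** Throughout, $B\ge4$, $\delta=e^{-p}$ and $3\le p\le r/16$. In particular, $L(\hat w;z)=L_{2B}(\hat w;z)\le 2B$ for every $z$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

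## 4. Theory for Exact Query-Level Generalization Rates

We first define the rate. Let $Q$ be the quantile function of the weight $a(z)$, and put
$$G(s)=r\int_0^sQ(u)\,du,\qquad 0\le s\le1.$$
This is an unnormalized Lorenz curve: $G(s)$ is the expected total weight of the lightest fraction $s$ of the queries. It is convex, $G(0)=0$, and $G(1)$ may be infinite.

**Definition 1.** *Let $N_\delta=\min\{m:\Pr(N\le m)>\delta\}$ and $\pi(m)=\max\{s\in[0,1]:G(s)\le m/B\}$. Define*
$$\rho=\min_{0\le s\le1}\left\{\frac{B^2G(s)}{rN_\delta}+B\sqrt{\frac{1-s}r}\right\},\qquad V=\sup_{m>0}\ \pi(m)\ln\frac{\Pr(N\ge m)}\delta,$$
$$\Phi=\rho+B\sqrt{\frac Vr}+\frac{Bp}r.$$

The term $\rho$ measures memorization. The number $\pi(m)$ is, up to constants, the fraction of queries on which (2) permits a loss of order $B$ when the total weight is $m$. Convexity of $G$ gives $\pi(5m)\le5\pi(m)$.

Enlarging the probability space, we attach to each query a uniform variable $U\in(0,1)$ with $a(z)=Q(U)$.

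### 4.1. Localization of the Learned Function

In this subsection $w$ ranges over a finite-dimensional Euclidean space. Call $\psi=(\psi_1,\dots,\psi_k)$ *admissible* if
$$\psi_i(w)=\text{const}_i+\int\varphi(\langle w,x\rangle)\,\mu_i(dx),$$
where $\varphi$ is 1-Lipschitz and each $\mu_i$ is a finitely supported signed measure on the unit ball, of total variation at most one.

**Lemma 1.** *Let $\psi$ be admissible and $q\ge1$. Fix a ball of radius $D$. With probability at least $1-2e^{-q}$, every $w$ in the ball satisfies*
$$|\langle\varepsilon,\psi(w)\rangle|\le6D\sqrt k+6\sqrt q\,\|\psi(w)\|_2.$$

*Proof.* Let $c$ be the center. Write the $i$th integral as $E[\sigma_i\varphi(\langle w,X_i\rangle)]$ with $|\sigma_i|\le1$ and $\|X_i\|\le1$. Jensen's inequality and contraction give
$$E\sup_w|\langle\varepsilon,\psi(w)\rangle|\le\|\psi(c)\|_2+2D\sqrt k.$$
The set $\Omega$ of signs for which the supremum is at most twice this bound has probability at least $1/2$. The same bound on the supremum holds on $\operatorname{conv}\Omega$. With probability at least $1-2e^{-q}$, the vector $\varepsilon$ is within $4\sqrt q$ of $\operatorname{conv}\Omega$. Then
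$$|\langle\varepsilon,\psi(w)\rangle|\le2\|\psi(c)\|_2+4D\sqrt k+4\sqrt q\,\|\psi(w)\|_2.$$
Finally, $\|\psi(c)\|_2\le\|\psi(w)\|_2+D\sqrt k$. □

The next lemma is a standard covering estimate. Write $\|v\|_A=\|A^{1/2}v\|$.

**Lemma 2.** *Let $A$ be positive semidefinite with $\operatorname{tr}A\le k$, and let $q\ge1$. The unit ball has a subset $\mathcal N$ of at most $3^q$ points that covers it within $\sqrt{2k/q}$ in $\|\cdot\|_A$.*

*Proof.* Put $\eta=\sqrt{k/q}$. Consider the ellipsoid whose semi-axes are the eigenvalues $\sigma_i>\eta$ of $A^{1/2}$. By comparing volumes, a maximal $\eta$-separated subset of it has at most
$$\prod_i(3\sigma_i/\eta)\le\prod_i3^{\sigma_i^2/\eta^2}\le3^q$$
points. Take their preimages in the span of the corresponding eigenvectors. The other eigendirections add an orthogonal error of at most $\eta$. □

We now show that higher confidence requires more centers, but no larger radius.

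**Lemma 3.** *Let $\psi$ be admissible, $F$ real-valued, and $F_\varepsilon=F+\langle\varepsilon,\psi\rangle$. Suppose that $F_\varepsilon-\beta\|\cdot\|^2$ is convex for every $\varepsilon$, where $\beta>0$. Let $w_\varepsilon$ minimize $F_\varepsilon$. For every $q\ge1$ there is a deterministic set $\mathcal C$ with $|\mathcal C|\le9^q$ and*
$$\Pr\left(\operatorname{dist}(w_\varepsilon,\mathcal C)>54\sqrt k/\beta\right)\le e^{-q}.$$

*Proof.* Averaging over $\varepsilon$ shows that $F-\beta\|\cdot\|^2$ is convex. Such a function grows by at least $\beta$ times the squared distance from its minimizer. Adding a linear term $\langle\theta,\cdot\rangle$ moves the minimizer by at most $\|\theta\|/(2\beta)$.

Put $A=\sum_i\int xx^\top|\mu_i|(dx)$. Then $\operatorname{tr}A\le k$, and Cauchy–Schwarz gives $\|\psi(w)-\psi(w')\|_2\le\|w-w'\|_A$.

1) *Construct the centers.* For $\|u\|\le1$, let
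$$c(u)=\arg\min_w\ F(w)+12\sqrt q\,\langle A^{1/2}u,w\rangle.$$
Take $\mathcal N$ from Lemma 2, put $D_0=9\sqrt k/\beta$, and let
$$\mathcal C=\{c(u')+D_0u'':u',u''\in\mathcal N\}.$$
Given $u$, some $u'\in\mathcal N$ has $\|c(u)-c(u')\|\le6\sqrt{2k}/\beta\le D_0$. Approximate $(c(u)-c(u'))/D_0$ by $u''\in\mathcal N$. This gives $c\in\mathcal C$ with
$$\|c-c(u)\|\le2D_0,\qquad\sqrt q\,\|c-c(u)\|_A\le D_0\sqrt{2k}. \tag{3}$$

2) *Control the noise near each center.* Put $D=4D_0$ and $X=\langle\varepsilon,\psi\rangle$. Apply Lemma 1 to each $\psi-\psi(c)$, with parameter $4q$. Except with probability $2\cdot9^qe^{-4q}\le e^{-q}$,
$$|X(w)-X(c)|\le12D\sqrt k+12\sqrt q\,\|w-c\|_A \tag{4}$$
for all $c\in\mathcal C$ and all $w$ with $\|w-c\|\le2D$.

3) *Select a center.* Fix $\varepsilon$ satisfying (4), and let
$$c^\circ=\arg\min_w\ F(w)+12\sqrt q\,\|w-w_\varepsilon\|_A.$$
The optimality condition shows that $c^\circ=c(u)$ for some $\|u\|\le1$. Choose $c$ as in (3).

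Suppose $\|w_\varepsilon-c^\circ\|>D$. Let $w$ be the point of the segment $[c^\circ,w_\varepsilon]$ at distance $D$ from $c^\circ$. Seminorm distances add along a segment, so the definition of $c^\circ$ gives
$$F(w)-F(c^\circ)\ge12\sqrt q\,\|w-c^\circ\|_A+\beta D^2.$$
Convexity gives $F_\varepsilon(w)\le F_\varepsilon(c^\circ)$. Hence, by (3) and (4),
$$F(w)-F(c^\circ)\le X(c^\circ)-X(w)\le24D\sqrt k+12\sqrt q\,\|w-c^\circ\|_A+34D_0\sqrt k.$$
Thus $36D\sqrt k=\beta D^2\le32.5D\sqrt k$, a contradiction. Therefore $\|w_\varepsilon-c\|\le D+2D_0=54\sqrt k/\beta$. □

### 4.2. Generalization on One Class of Queries

The following lemma bounds the contribution of one group of queries while the others are held fixed.

**Lemma 4.** *Suppose the training set in (1) consists of some fixed queries and $k\ge1$ i.i.d. queries $z_1,\dots,z_k$ from a law $P'$ with weights at most $b\le\infty$. Let $M,N_0>0$ and $q\ge1$. Put*
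$$Y=\sum_{i=1}^kL_M(\hat w;z_i),\qquad \bar Y=kE_{z\sim P'}L_M(\hat w;z),\qquad T=\min\{B\sqrt k,\ B^2bk/N_0\}.$$
*With probability at least $1-e^{-q}$, either $N<N_0$ or*
$$|\bar Y-Y|\lesssim T+\sqrt{MqY}+Mq. \tag{5}$$

*Proof.* Draw $2k$ i.i.d. queries $z_i^\pm$ from $P'$ and independent signs $\varepsilon_i$. Train on $z_i=z_i^{\varepsilon_i}$, and put $Y'=\sum_iL_M(\hat w;z_i^{-\varepsilon_i})$. In the first two steps we condition on all $z_i^\pm$ and work in the span of the finitely many vectors involved.

1) *Localize $\hat w$.* We find at most $e^{9q}$ centers, independent of $\varepsilon$, such that, except with probability $2e^{-q}$, either $N<N_0$ or $\hat w$ is within $55T/\sqrt k$ of a center. If $T=B\sqrt k$, the center $0$ suffices by (2).

Otherwise $b$ is finite. For $t\ge N_0$, let $w^t$ minimize (1) with $N$ replaced by $t$. After division by $b$, this objective satisfies Lemma 3 with
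$$\psi_i=\frac{a(z_i^+)L(\cdot\,;z_i^+)-a(z_i^-)L(\cdot\,;z_i^-)}{2b},\qquad\beta=\frac t{bB^2}.$$
By Hoeffding's inequality, $|N-E_\varepsilon N|\le b\sqrt{kq}$ except with probability $2e^{-2q}\le e^{-q}$. On this event, rounding $N$ up to a multiple of $b\sqrt k$ gives one of at most $4\sqrt q$ fixed values $t$. Apply Lemma 3, with parameter $3q$, to each such $t\ge N_0$. There are at most $4\sqrt q\,9^{3q}\le e^{9q}$ centers, and the failure probability is at most $4\sqrt q\,e^{-3q}\le e^{-q}$.

By the optimality condition, $\hat w$ minimizes the undivided objective defining $w^t$ plus the linear term $-2(t-N)\langle\hat w,\cdot\rangle/B^2$. Consequently
$$\|\hat w-w^t\|\le(t-N)\|\hat w\|/t\le Bb\sqrt k/N_0.$$
The total distance to a center is at most $55B^2b\sqrt k/N_0$, as required.

2) *Compare with the ghost sample.* The functions $\psi'_i=(L_M(\cdot\,;z_i^+)-L_M(\cdot\,;z_i^-))/2$ form an admissible map. Moreover, $Y-Y'=2\langle\varepsilon,\psi'(\hat w)\rangle$ and $\|\psi'(\hat w)\|_2^2\le M(Y+Y')$. Apply Lemma 1 around every center, with parameter $10q$. Except with total probability $4e^{-q}$, either $N<N_0$ or
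$$|Y-Y'|\lesssim T+\sqrt{Mq(Y+Y')}. \tag{6}$$

3) *Remove the ghost sample.* Given the training set, $Y'$ has mean $\bar Y$ and variance at most $M\bar Y$. Thus $|Y'-\bar Y|\le\sqrt{2M\bar Y}$ with conditional probability at least $1/2$. This inequality and (6) imply (5): substitute $Y'\le Y+|Y-Y'|$ and $\bar Y\le Y+|\bar Y-Y|$ under the square roots and solve. The failure probability is therefore at most $8e^{-q}$. Replacing $q$ by $4q$ completes the proof. □

We next set aside the heaviest queries. Put $s_0=1-8p/r\ge1/2$, and call a query *giant* if $U>s_0$. Let $g$ be the number of giant training queries and $N_g$ their total weight. Define
$$\widetilde N=\sum_i\min\{a_i,Q(s_0)\},\qquad W=E\widetilde N=G(s_0)+8pQ(s_0).$$
Since $W\ge8pQ(s_0)$ and $Eg=8p$, Chernoff bounds give
$$\Pr(\widetilde N\le W/2)\le\delta,\qquad\Pr(\widetilde N\ge2W)\le\delta,\qquad\Pr(g>16p)\le\delta. \tag{7}$$
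Also $N-N_g\le\widetilde N\le N$. In particular,
$$N_\delta\ge W/2\ge G(s_0)/2. \tag{8}$$

Condition on the positions and values of the giants, and suppose $g\le16p$. The other queries are then i.i.d., with $U$ uniform on $(0,s_0]$. Put $\theta=(r-g)/(rs_0)$, so that $|\theta-1|\le16p/r\le1$. For a *class* $I\subseteq(0,s_0]$ of Lebesgue measure $|I|$, define
$$k_I=\#\{i:U_i\in I\},\qquad Y_I=\sum_{i:U_i\in I}L_M(\hat w;z_i),$$
$$\Delta_I=\theta r\,E_{z,U}\big[L_M(\hat w;z)\mathbf 1_{U\in I}\big]-Y_I.$$
For any partition of $(0,s_0]$ into classes,
$$r\,|R_M(\hat w)-\widehat R_M(\hat w)|\le40Mp+\sum_I|\Delta_I|. \tag{9}$$
Indeed, giants contribute at most $8Mp$ to $rR_M$ and $16Mp$ to $r\widehat R_M$, and inserting $\theta$ costs at most $16Mp$.

**Lemma 5.** *Suppose $Q\le b\le\infty$ on $I$, and let $q\ge1$. With conditional probability at least $1-e^{-q}$, we have $k_I\lesssim r|I|+q$ and, if $N\ge N_\delta$,*
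$$|\Delta_I|\lesssim\min\left\{B\sqrt{r|I|},\ \frac{B^2br|I|}{N_\delta}\right\}+\sqrt{MqY_I}+Mq.$$

*Proof.* The count $k=k_I$ is binomial with mean $\bar k=\theta r|I|$. Except with probability $e^{-2q}$, Bernstein's inequality gives $|k-\bar k|\lesssim\sqrt{\bar kq}+q$. If $\bar k\le Cq$ for a large absolute constant $C$, then $|\Delta_I|\le M\max(k,\bar k)\lesssim Mq$.

Otherwise $\bar k/2\le k\le2\bar k$. Condition also on the indices in the class and on all other queries. Apply Lemma 4 with parameter $2q$ and $N_0=N_\delta$. In its notation, $\Delta_I=(\bar Y-Y)+(\bar k-k)\bar Y/k$. Since $\bar Y\le Mk$, the absolute value of the last term is
$$\lesssim\sqrt{Mq\bar Y}\le\sqrt{MqY}+Mq+|\bar Y-Y|.$$
Now use (5). □

### 4.3. The Upper Bound

We combine the classes without losing a factor for their number.

**Theorem 1.** *Under the standing assumptions, for either algorithm and every query distribution, with probability at least $1-15\delta$,*
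$$|R(\hat w)-\widehat R(\hat w)|\lesssim\Phi.$$

*Proof.* Take $M=2B$, and let $s$ attain the minimum defining $\rho$.

1) *Choose a confidence level from the giants.* Put $S(x)=\Pr(N\ge x)$ and
$$m=\max\{N_g,W/2\},\qquad t=\ln(S(m)/\delta),\qquad\pi=\pi(5m).$$
These quantities depend only on the giants. We have $t\le p$, and $\pi t\le5V$ when $t\ge0$. By (7) and the definition of $N_\delta$, except with probability $3\delta$,
$$g\le16p,\qquad N_\delta\le N\le5m. \tag{10}$$

Now $S(m)\ge\min\{S(N),1/2\}$ and $\Pr(S(N)\le x)\le x$. Hence $\Pr(S(m)\le x)\le2x$ for all $x>0$. It follows that
$$\Pr(t<1)\le2e\delta,\qquad E\big[e^{-2t}\mathbf 1_{t\ge1}\big]\le\int_0^{e^{-2}}\frac{2\delta}{\sqrt y}\,dy=\frac{4\delta}e. \tag{11}$$
From now on, condition on giants for which $t\ge1$ and $g\le16p$.

2) *Partition the other queries.* Put $b_0=5m/(B\pi r)$. If $\pi<1$, then $G(\pi)=5m/B$, so $b_0$ is the average of $Q$ on $(0,\pi)$. Thus $Q(u)\ge b_0$ for $u>\pi$. Let $q_j=2t+j$ for $j\ge0$. For $j\ge1$, let
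$$I_j=\{u:\ \pi<u\le\min(s,s_0),\ \ 2^{j-1}b_0\le Q(u)<2^jb_0\}.$$
Keep $I_j$ if $|I_j|\ge2^{-j}q_j\pi$. Let $I_0$ be the complement in $(0,s_0]$ of the kept classes. Then
$$|I_0|\le(1-s)+\pi+\sum_{j\ge1}2^{-j}q_j\pi\le(1-s)+5\pi t.$$

Apply Lemma 5 to $I_0$ with $(b,q)=(\infty,q_0)$, and to each kept $I_j$ with $(b,q)=(2^jb_0,q_j)$. By Bernstein's inequality, except with probability $e^{-2t}$, at most $O(r\pi+t)$ non-giant queries have $U_i\le\pi$. These statements fail with total conditional probability at most $3e^{-2t}$. By (11), the overall failure probability, including that of (10), is at most $(3+2e+12/e)\delta<15\delta$. Assume that no failure occurs.

3) *Bound the class $I_0$.* By (2), the queries with $U_i>\pi$ have total loss at most $5m/b_0=B\pi r$. Hence $Y_{I_0}\lesssim B(r\pi+t)$, and
$$|\Delta_{I_0}|\lesssim B\sqrt{r(1-s)}+B\sqrt{r\pi t}+Bt.$$

4) *Bound the kept classes.* Put $T_j=B^22^jb_0r|I_j|/N_\delta$. Since $2^jb_0\le2Q$ on $I_j$, we have $\sum_jT_j\le2B^2G(s)/N_\delta$. For a kept class, (10) and (2) give
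$$T_j\ge Bq_j\,\frac{5m}{N_\delta}\ge Bq_j,\qquad Y_{I_j}\le2^{1-j}B\pi r.$$
Thus $T_j$ absorbs the term $Mq_j$ of Lemma 5, and
$$\sum_{j\text{ kept}}|\Delta_{I_j}|\lesssim\frac{B^2G(s)}{N_\delta}+B\sqrt{r\pi}\sum_{j\ge1}\sqrt{2^{-j}q_j}\lesssim\frac{B^2G(s)}{N_\delta}+B\sqrt{r\pi t}.$$
Substituting into (9) gives $r|R(\hat w)-\widehat R(\hat w)|\lesssim r\rho+B\sqrt{rV}+Bp$. □

### 4.4. The Lower Bound

The next theorem shows that $\Phi$ cannot be improved for any size distribution.

**Theorem 2.** *Fix either algorithm, any distribution of query sizes, and $r,B,\delta$ satisfying the standing assumptions. There is a query distribution with these sizes, using a finite-dimensional linear kernel, such that with probability at least $e^{-27}\delta$,*
$$R(\hat w)-\widehat R(\hat w)\gtrsim\Phi.$$

*Proof.* Each query will consist of copies of a single vector $x$. For Ranking SVM its size is $Q(U)$. For IRSVM its size is drawn independently and has no effect. It suffices to attain the largest of the three terms of $\Phi$, up to a constant.

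1) *The term $Bp/r$.* Work in one dimension and fix $v\le1/2$. Let $x=-1$ if $U\le v$, and $x=4/B$ otherwise. Suppose $k$ training queries are of the first kind, and that they hold a fraction $\omega\le1/B$ of the weight. The objective divided by $N$ is
$$(1-\omega)(1-4w/B)_++\omega(1+w)_++w^2/B^2.$$
At $w=B/4$, its left derivative is at most $-3/B+1/B+1/(2B)<0$, and its right derivative is positive. Hence $\hat w=B/4$ and
$$R(\hat w)-\widehat R(\hat w)=(1+B/4)(v-k/r). \tag{12}$$
For $v=p/(2r)$, the event $k=0$ has probability at least $e^{-2rv}=\delta$. On it the gap is at least $Bp/(8r)$.

2) *The term $B\sqrt{V/r}$.* Choose $m$ such that $t=\ln(\Pr(N\ge m)/\delta)$ satisfies $\pi(m)t\ge V/2>0$. Use the same construction with $v=\pi(m)/2$. Monotonicity of $Q$ gives
$$rvQ(v)\le G(2v)\le m/B.$$
Therefore (12) holds whenever $k\le rv$ and $N\ge m$.

Put $t'=\max\{1,t/27\}$. If $rv<12t'$, then $V\lesssim p^2/r$, and step 1 suffices. Otherwise the reverse Chernoff bound gives
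$$\Pr\big(k\le rv-\sqrt{3t'rv}\big)\ge e^{-27t'}.$$
This event and $\{N\ge m\}$ are both increasing in $(U_1,\dots,U_r)$. They occur together with probability at least $e^{-27t'}\delta e^t\ge e^{-27}\delta$. The gap is then at least $(B/4)\sqrt{3t'v/r}\gtrsim B\sqrt{V/r}$.

3) *A function that attains $\rho$.* Put
$$h(u)=\min\left\{\frac{B^2Q(u)}{16N_\delta},\ \ell\right\},$$
where $\ell$ is the largest number in $(0,B/4]$ for which $r\int_0^1h^2\le B^2/32$. Let $s$ be the measure of the set on which the first entry is at most $\ell$. Then
$$\bar h:=\int_0^1h=\frac{B^2G(s)}{16rN_\delta}+\ell(1-s).$$
If $\ell=B/4$, then $B\sqrt{(1-s)/r}\le B(1-s)/2+B/(2r)\le2\bar h+B/(2r)$. Otherwise $r\int h^2=B^2/32$, and
$$B^2(1-s)/r=32(1-s)\int h^2\le32(1-s)\ell\bar h\le32\bar h^2.$$
In both cases $\rho\le22\bar h+B/(2r)$. In view of step 1, it remains to produce a gap of order $\bar h$.

4) *The memorization example.* Let $e_0,\dots,e_d$ be orthonormal, with $d\ge r^2$. Independently of $U$, toss a fair coin and draw $J$ uniformly from $\{1,\dots,d\}$. According to the coin, the query is an *anchor* or a *probe*:
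$$x_{\rm anchor}=\frac4Be_0,\qquad x_{\rm probe}=-\frac{2h(U)}Be_0+\frac12e_J.$$
Both vectors lie in the unit ball. Write $h_i=h(U_i)$ and $\omega_i=a_i/N$. Consider three events.

- $N\le N_\delta$ and $\sum_ih_i^2\le B^2/16$. Both conditions are decreasing in $(U_i)$. Markov's inequality and positive correlation give probability at least $\delta/2$.
- Anchors make up at least half of the queries and hold at least half of the weight. Given $(U_i)$, symmetry and positive correlation give probability at least $1/4$.
- The indices $J_1,\dots,J_r$ are distinct. This has probability at least $1/2$, independently of the rest.

All three occur with probability at least $\delta/16$. On their intersection, $h_i\le\omega_iB^2/16$, so $\sum_ih_i\le B^2/16$. We claim that
$$\hat w=\frac B4e_0+\sum_{i\text{ probe}}\min\{\omega_iB^2/4,\ 2+h_i\}\,e_{J_i}.$$

At this vector every anchor has margin one, and every training probe has margin at most one. It is therefore optimal if $2\hat w/B^2=\sum_i\alpha_ix_i$ for some $\alpha_i\in[0,\omega_i]$, with $\alpha_i=\omega_i$ whenever the margin is below one.

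For a probe, take $\alpha_i=4\langle\hat w,e_{J_i}\rangle/B^2$. This meets the conditions and gives the correct coordinate $J_i$. Coordinate $0$ requires
$$\sum_{i\text{ anchor}}\alpha_i=\frac18+\frac12\sum_{i\text{ probe}}\alpha_ih_i.$$
The right side is at most $\frac18+\frac2{B^2}\sum_i(2h_i+h_i^2)\le\frac12$. The anchors have enough weight to supply it, which proves the claim.

Each training anchor now has loss zero, and each training probe has loss $(1+h_i/2-\omega_iB^2/8)_+\le1$. Thus $\widehat R(\hat w)\le1/2$. A new probe with an unused index has loss $1+h(U)/2$, so
$$R(\hat w)\ge\tfrac12(1-r/d)(1+\bar h/2).$$
For sufficiently large $d$, the gap is at least $\bar h/5$. □

## 5. Case Study

By Theorems 1 and 2, comparing the worst-case gaps reduces to evaluating $\Phi$.

### 5.1. Generalization Rate of IRSVM

For IRSVM, $N=N_\delta=r$ and $G(s)=rs$. Hence $V=p/B$. The expression defining $\rho$ is concave in $s$, so its minimum is at an endpoint. For every size distribution, the rate is therefore
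$$\Phi_0=\min\left\{\frac{B^2}r,\frac B{\sqrt r}\right\}+\sqrt{\frac{Bp}r}+\frac{Bp}r.$$

### 5.2. Generalization Rate of Ranking SVM

Taking $s=0$ and $s=s_0$ in Definition 1, and using (8), gives
$$\rho\le\min\left\{\frac B{\sqrt r},\ \frac{2B^2+B\sqrt{8p}}r\right\}\lesssim\Phi_0 \tag{13}$$
for every size distribution. Thus the rate of Ranking SVM can exceed that of IRSVM only through $V$.

Lan et al. assume that the sizes have mean $\mu$ and variance $\sigma^2$. The bound displayed in their Theorem 2 contains a term of order $B^2(\sigma/\mu)\sqrt{p/\delta}$, which does not decrease with $r$. The exact dependence on $\sigma/\mu$ is as follows.

**Theorem 3.** *Let $0<\chi\le1$. Under the standing assumptions, the supremum of $\Phi$ for Ranking SVM, over all size distributions with $\sigma/\mu\le\chi$, is of order*
$$\Phi_0+\chi B\sqrt{\frac pr}+B\sqrt{\frac1r\ln\left(1+\frac\chi{B\sqrt{r\delta}}\right)}.$$

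*Proof.* Put $\zeta=\chi/(B\sqrt{r\delta})$.

1) *Upper bound.* Chebyshev's inequality gives $\Pr(n<\mu/2)\le4\chi^2$, so $G(s)\ge r\mu(s-4\chi^2)/2$. If $\Pr(N\ge m)=\delta e^t$ with $0<t\le p$, it also gives $m\le r\mu(1+B\zeta e^{-t/2})$. Hence
$$t\,\pi(m)\le4\chi^2p+\frac{2p}B+t\min\{1,2\zeta e^{-t/2}\}\lesssim\chi^2p+\frac pB+\ln(1+\zeta).$$
Combine this with (13).

2) *Lower bound.* Constant sizes give $\Phi_0$.

Next let the size be $1$ with probability $v=\chi^2/2$, and $\lceil B\rceil$ otherwise. Then $\sigma^2/\mu^2\le v/(1-v)\le\chi^2$. Also $\Pr(N\ge rB/2)\ge1/2$ and $\pi(rB/2)\ge v$. Hence $V\gtrsim\chi^2p$.

Finally, put $t=\max\{1,\ln\zeta\}\le p-1$ and $v=2\delta e^t/r$. Let the size be $m=1+\lfloor\chi/\sqrt v\rfloor$ with probability $v$, and $1$ otherwise. Then $\sigma/\mu\le\chi$ and $\Pr(N\ge m)\ge1-e^{-rv}\ge\delta e^t$. Since $G(s)=rs$ for $s\le1/2$,
$$V\ge t\min\left\{\frac12,\frac m{rB}\right\}\ge t\min\left\{\frac12,\frac{\zeta e^{-t/2}}{\sqrt2}\right\}\gtrsim\ln(1+\zeta).\qquad\square$$

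When $\zeta\le1$, the last term in Theorem 3 has order $\sqrt{B\chi}\,r^{-3/4}\delta^{-1/4}$. In this range, the polynomial dependence on $1/\delta$ is therefore not an artifact of Chebyshev's inequality.

With no restriction on the sizes, the rate is confined to the following range.

**Theorem 4.** *Under the standing assumptions, for either algorithm and every size distribution,*
$$\frac B{\sqrt2\,r^{2/3}}\le\Phi\le3B\sqrt{\frac pr}.$$

*Proof.* The upper bound follows from $\rho\le B/\sqrt r$, $V\le p$ and $p\le r$.

For the lower bound, we may assume $\rho\le Br^{-2/3}$. We may also assume that the minimum defining $\rho$ is attained at some $s>1/2$, since otherwise $\rho\ge B/\sqrt{2r}$. Then
$$G(1/2)\le rN_\delta\,\rho/B^2\le r^{1/3}N_\delta/B.$$
Convexity gives $\pi(N_\delta)\ge r^{-1/3}/2$. Since $\Pr(N\ge N_\delta)\ge1-\delta\ge e\delta$, we obtain $V\ge r^{-1/3}/2$. □

**Remark 1.** *At any fixed, sufficiently small failure probability, Theorems 1, 2 and 4 place the worst-case gaps of both algorithms between constant multiples of $Br^{-2/3}$ and $Br^{-1/2}$. Their ratio is thus $O(r^{1/6})$ in either direction.*

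## 6. Examples and Discussion

### 6.1. Query-Level Stability and the Order of the Two Algorithms

Both extremes in Remark 1 occur. In this subsection $p$ is fixed, $r\to\infty$, and constants may depend on $p$.

*Example A.* Let $B=r^{1/3}$, and let the size be $1$ or $\lceil B\rceil$ with equal probability. This is the second distribution in the proof of Theorem 3, with $\chi=1$. Ranking SVM therefore has $\Phi\asymp B/\sqrt r=r^{-1/6}$, while $\Phi_0\asymp r^{-1/3}$. With probability tending to one, the largest training query is at most three times the average size.

*Example B.* Let $B=\sqrt r$, and let the size be $\lceil\sqrt r\rceil$ with probability $r^{-1/3}$, and $1$ otherwise. With probability tending to one, $r^{7/6}/2<N<3r^{7/6}$. Taking $s=1-r^{-1/3}$ gives $\rho\lesssim r^{-1/6}$. For large $r$, only $m\le3r^{7/6}$ contributes positively to $V$, and for such $m$ we have $\pi(m)\le3r^{-1/3}$. Together with Theorem 4, this gives $\Phi\asymp r^{-1/6}$ for Ranking SVM, while $\Phi_0\asymp1$.

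*Table 1. Orders of magnitude in the two examples.*

| Example | $\lambda/\kappa^2$ | Largest size / average size | Worst-case gap, IRSVM | Worst-case gap, Ranking SVM |
|---|---|---|---|---|
| A | $r^{-2/3}$ | $1$ | $r^{-1/3}$ | $r^{-1/6}$ |
| B | $r^{-1}$ | $r^{1/3}$ | $1$ | $r^{-1/6}$ |

In Example A, the two stability coefficients of Lan et al., evaluated on the sample, agree up to a constant, but Ranking SVM has a polynomially larger worst-case gap. In Example B, Ranking SVM has a polynomially larger coefficient, but its gap vanishes for every distribution with these sizes. The gap of IRSVM need not vanish.

These comparisons concern how well the empirical risk estimates the expected risk. They do not say which algorithm has the smaller expected risk.

### 6.2. Query-Level Generalization for the Clipped Loss

Example A relies on losses of order $B$. The loss $L_1$ is at most one, and it still dominates the fraction of misordered pairs in a query. For this loss, a single bound covers all size distributions.

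**Theorem 5.** *Under the standing assumptions, for either algorithm and every query distribution, with probability at least $1-4\delta$,*
$$|R_1(\hat w)-\widehat R_1(\hat w)|\lesssim\frac{B^2}r+\sqrt{\frac pr}.$$

*Proof.* Take $M=1$, $b_0=W/r$ and $q_j=p+j$. Partition $(0,s_0]$ into $I_1=\{Q<2b_0\}$ and $I_j=\{2^{j-1}b_0\le Q<2^jb_0\}$ for $j\ge2$. Then
$$\sum_{j\ge1}2^j|I_j|\le2+2G(s_0)/W\le4.$$
Keep $I_j$ if $B^22^j|I_j|\ge q_j$. Merge the other classes into $I_0$, so that $|I_0|\le(p+2)/B^2$.

Apply Lemma 5 to each resulting class with its parameter $q_j$, taking $b=\infty$ for $I_0$ and $b=2^jb_0$ otherwise. Including the events $g>16p$ and $N<N_\delta$, the failure probability is at most $4\delta$.

Since $Y_{I_0}\le r$, we have $|\Delta_{I_0}|\lesssim\sqrt{rp}$. For a kept class, $Y_{I_j}\le k_{I_j}\lesssim r2^{-j}+q_j$. By (8),
$$|\Delta_{I_j}|\lesssim B^22^j|I_j|+\sqrt{r2^{-j}q_j}.$$
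These bounds sum to $O(B^2+\sqrt{rp})$, and (9) completes the proof. □

The term $B^2/r$ is exactly the stability coefficient of IRSVM. Here it applies to Ranking SVM as well, with neither a size ratio nor the factor $\ln(1/\delta)$ that general stable algorithms require.

## 7. Conclusions

We have determined, under the standing assumptions, the worst-case query-level hinge-loss gap of Ranking SVM and IRSVM for every distribution of query sizes. Ranking SVM can have the larger gap because many queries may together carry little weight. It can have the smaller gap because light queries cannot be memorized. At fixed confidence, each effect can reach a factor of order $r^{1/6}$, and no more.

Several questions remain. (1) Our lower bounds let the content of a query depend on its size, and the rate may be smaller when the two are independent. (2) The memorization example uses a high dimension, and we have not determined the rate in a prescribed dimension. (3) Lemma 3 uses the fact that each pair's loss depends on a single margin. We do not know whether it extends to general convex listwise losses.
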